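# THE WORST-CASE NUMBER OF ITERATIONS OF CGLS IN FLOATING POINT ARITHMETIC

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the CGLS method solves a least squares problem with $n$ unknowns in at most $n$ iterations. We determine its worst-case behavior in binary floating point arithmetic with rounding to nearest, unit roundoff $u$, and sums accumulated in their natural order. We consider problems whose condition number and number of rows are at most $\kappa$, and for which the cancellation in $A^{\mathrm T}b$ is bounded by a fixed power of $\kappa$. The worst-case number of iterations needed to reduce $\|A^{\mathrm T}r\|_2$ by the factor $\kappa$ is shown to be $\kappa^{(1+o(1))\mu}$, where
$$\mu\tan\frac{\pi\mu}{2}=\frac{\pi n}{\ln\kappa\,\ln(1/u)},$$
provided that $\ln\kappa=o(\ln(1/u))$ and $\ln n=o(\mu\ln\kappa)$. In particular, $e^{\Omega(\sqrt n)}$ iterations may be required. The lower bound concerns the rounding errors which actually occur, and holds for explicit inconsistent problems with large residual. It rests on conservation laws of the conjugate gradient recurrence, which show that the effect of a single rounding error persists.

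**Key words.** least squares problems, CGLS method, GMRES method, rounding errors, loss of orthogonality, delay of convergence

**AMS subject classifications.** 65F10, 65F20, 65G50

## 1. Introduction

Let $A\in\mathbf R^{m\times n}$ have full column rank and condition number at most $\kappa$. We study the solution of
$$\min_{x\in\mathbf R^n}\|b-Ax\|_2 \tag{1.1}$$
by the CGLS method [7], a form of the conjugate gradient (CG) method for $A^{\mathrm T}Ax=A^{\mathrm T}b$. In exact arithmetic, the number of iterations is bounded both by $n$ and, up to a logarithmic factor, by $\kappa$. The first bound fails in floating point arithmetic.

Hayami, Yin, and Ito [6] proposed GMRES methods for (1.1), and found that their advantage over CGLS on ill-conditioned problems is not explained by the exact arithmetic theory. In one experiment with $n=3000$, CGLS took 32,143 iterations, while reorthogonalized CGLS took 1,914 and BA-GMRES took 1,899. Following Strakoš [16], they suggested that the cause is loss of orthogonality when the singular values accumulate towards the smallest one. This raises the question of how large the delay can be. See [3] for recent work on reorthogonalization, and [1] for the attainable accuracy of CGLS.

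The principal upper bound is due to Greenbaum [4]. She showed that finite precision CG behaves like exact CG for a larger matrix, whose eigenvalues lie in tiny intervals about the original ones. Experiments in [5] indicate that this model predicts the actual behavior.

Musco, Musco, and Sidford [10] showed that a residual polynomial which is small on such intervals may need degree $\Omega(\kappa^{2/5})$, in our notation, even when $n$ is small. They pointed out that this is not a lower bound for the floating point algorithm. They asked whether convergence of the algorithm requires such a polynomial to exist. Recently, Sinha [15] gave a sufficient precision for CG, together with a lower bound on the precision based on a two-dimensional example. We know of no earlier lower bound on the number of iterations which is superpolynomial in $n$ and holds for correctly rounded arithmetic with $u\kappa^2\ll1$.

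The difficulty is that actual rounding errors can neither be chosen nor be assumed random, and the number of iterations may far exceed the number of bits in the input.

We overcome this by showing that the CG recurrence has conserved quantities. A single sufficiently large rounding error moves them away from their exact arithmetic values, and the later errors are too small to move them back. For least squares problems, such an error can be produced by adding three rows to the matrix. This answers the question of [10] affirmatively for CGLS, in the worst-case sense of Theorem 4.1. We then solve the resulting extremal problem and prove a matching upper bound. Together these give the exponent stated in the abstract, under the assumptions of Theorem 2.1.

Crowder and Wolfe [2] and Powell [14] showed that exact CG with a nonstandard first direction need not terminate. Our conserved determinant is of the type familiar from the discrete Neumann system [9]. The localization of Ritz values in section 5.1 follows Paige [11].

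Section 2 specifies the computation and states the main theorem. Section 3 derives the conservation laws. Sections 4 and 5 prove the lower and upper bounds, and section 6 discusses consequences and limitations.

## 2. The CGLS method in floating point arithmetic

We use binary floating point numbers with a $t$-bit significand and unbounded exponent range. Each operation is rounded to nearest, with any rule for ties. Let
$$u=2^{-t},\qquad \tau=\ln(1/u).$$
Inner products, including those in matrix-vector products, are accumulated in order of increasing index. All norms are 2-norms.

**Method 2.1 (the CGLS method).**

1. $x_0=0,\ r_0=b,\ p_0=s_0=A^{\mathrm T}r_0,\ \gamma_0=s_0^{\mathrm T}s_0$
2. *for* $k=0,1,\dots$
3. $\quad q_k=Ap_k,\quad \alpha_k=\gamma_k/(q_k^{\mathrm T}q_k)$
4. $\quad x_{k+1}=x_k+\alpha_kp_k,\quad r_{k+1}=r_k-\alpha_kq_k$
5. $\quad s_{k+1}=A^{\mathrm T}r_{k+1},\quad \gamma_{k+1}=s_{k+1}^{\mathrm T}s_{k+1}$
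6. $\quad \beta_k=\gamma_{k+1}/\gamma_k,\quad p_{k+1}=s_{k+1}+\beta_kp_k$
7. *endfor*

From here on, these symbols denote the computed quantities.

Let $n\ge2$. A pair $(A,b)$ with floating point entries and $A^{\mathrm T}b\ne0$ is called *admissible* if $A$ has rank $n$, its condition number is at most $\kappa$, $m\le\kappa$, and
$$\Theta:=\frac{\|\,|A|^{\mathrm T}|b|\,\|}{\|A^{\mathrm T}b\|}\le\kappa^{c_0}. \tag{2.1}$$
Here $c_0$ is a sufficiently large absolute constant, fixed in section 4. Some condition like (2.1) is needed for $s_0$ to have any correct digits. For $c_0\ge2$, it holds for all consistent problems satisfying the other conditions.

Let $N(A,b)$ be the first $k$ for which the true residual satisfies
$$\|A^{\mathrm T}(b-Ax_k)\|\le\kappa^{-1}\|A^{\mathrm T}b\|. \tag{2.2}$$
Let $N(n,\kappa,t)$ be the supremum of $N(A,b)$ over all admissible pairs.

**Theorem 2.1.** *Let $\mu\in(0,1)$ be the solution of*
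$$\mu\tan\frac{\pi\mu}{2}=\frac{\pi n}{\tau\ln\kappa}. \tag{2.3}$$
*For each $\varepsilon\in(0,1/4]$ there is a constant $C$ such that, if*
$$t\ge C\ln\kappa\quad\text{and}\quad \mu\ln\kappa\ge C\ln n, \tag{2.4}$$
*then*
$$\kappa^{(1-\varepsilon)\mu}\le N(n,\kappa,t)\le\kappa^{(1+\varepsilon)\mu}.$$

In the proofs, $O_\kappa(a)$ denotes a scalar, vector, or matrix of norm at most $\kappa^ca$, where $c$ is an absolute constant. In sections 3 and 4, this constant does not depend on $\Theta$ or $c_0$. The symbol $o(1)$ denotes a quantity which tends to zero, uniformly under (2.4), as $C\to\infty$ with $\varepsilon$ fixed.

Both bounds involve the function
$$\ell(y)=\ln|1-e^y|.$$
On each of the half-lines $y<0$ and $y>0$, it is concave and increases with $|y|$. For $0<\nu<1$, expanding the logarithm gives
$$\int_{-\infty}^{\infty}e^{-\nu y}\ell(y)\,dy=\frac1{\nu^2}-\sum_{j\ge1}\frac{2}{j^2-\nu^2}=\frac\pi\nu\cot\pi\nu. \tag{2.5}$$

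## 3. Conservation laws

### 3.1. Exact arithmetic

Let $M=A^{\mathrm T}A$, $d_0=0$, and $d_{k+1}=p_k/\|s_k\|^2$. In exact arithmetic, CGLS passes through the states
$$(s_0,d_0),\ (s_0,d_1),\ (s_1,d_1),\ (s_1,d_2),\ \dots$$
by alternating two *half-steps*:
$$\begin{aligned}
\mathcal D&:\ (s,d)\mapsto(s,\ d+cs),&c&=1/\|s\|^2,\\
\mathcal S&:\ (s,d)\mapsto(s+cMd,\ d),&c&=-1/(d^{\mathrm T}Md).
\end{aligned}$$
We study these maps on arbitrary states, with no orthogonality assumed. Put $\chi=1$ if the next half-step is $\mathcal D$, and $\chi=-1$ if it is $\mathcal S$.

For real $z$ not an eigenvalue of $M$, let $R=(M-zI)^{-1}$ and
$$X=s^{\mathrm T}Rs,\qquad Y=s^{\mathrm T}MRd+\chi/2,\qquad W=d^{\mathrm T}MRd.$$
We also carry along two scalars $(\varphi,\psi)$. They are updated, with the same coefficients $c$, as if they were the components of $(s,d)$ for an eigenvalue $z$:
$$\mathcal D:\ \psi\mapsto\psi+c\varphi,\qquad \mathcal S:\ \varphi\mapsto\varphi+cz\psi. \tag{3.1}$$

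**Theorem 3.1.** *Both half-steps preserve*
$$G=zXW-Y^2,\qquad F=W\varphi^2-2Y\varphi\psi+zX\psi^2,$$
$$J_1=s^{\mathrm T}d+\chi/2,\qquad J_2=\|s\|^2\,d^{\mathrm T}Md+\chi\,s^{\mathrm T}Md.$$
*Moreover, $\mathcal S$ changes $E=s^{\mathrm T}M^{-1}s$ by $-2J_1/(d^{\mathrm T}Md)$.*

*Proof.* Note that $MR=I+zR$. For $\mathcal D$ this gives $s^{\mathrm T}MRs=1/c+zX$, and for $\mathcal S$ it gives $d^{\mathrm T}M^2Rd=-1/c+zW$. Taking the change of $\chi$ into account, we obtain
$$\begin{aligned}
\mathcal D&:\ (X,Y,W)\mapsto(X,\ Y+czX,\ W+2cY+c^2zX),\\
\mathcal S&:\ (X,Y,W)\mapsto(X+2cY+c^2zW,\ Y+czW,\ W).
\end{aligned}$$
Substitution shows that $G$ and $F$ are unchanged. At $z=0$ we have $Y=J_1$ and $X=E$, which proves the assertions about these quantities. The assertion about $J_2$ follows by expanding $(d+cs)^{\mathrm T}M(d+cs)$ for $\mathcal D$ and $\|s+cMd\|^2$ for $\mathcal S$. ∎

Note that $zXF=(zX\psi-Y\varphi)^2+G\varphi^2$ and $WF=(W\varphi-Y\psi)^2+G\psi^2$. Hence,
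$$G\varphi^2\le zXF,\qquad G\psi^2\le WF. \tag{3.2}$$
For the standard start $d=0$, we have $G=-1/4$ for all $z$, and (3.2) gives no bound. If a perturbation makes $G$ positive at some $z$, then (3.2) bounds the residual polynomial at $z$ in terms of the actual residual at every later step.

### 3.2. Floating point arithmetic

The next lemma uses only the standard rounding error bounds [8], which are invariant under scaling. Thus, we may assume that
$$\kappa^{-2}I\preceq M\preceq I,\qquad 1\le\|A^{\mathrm T}b\|\le\kappa,\qquad m\le\kappa. \tag{3.3}$$
Define $d_0=0$, $d_{k+1}=p_k/\|s_k\|^2$, and $E_k=s_k^{\mathrm T}M^{-1}s_k$ exactly from the computed vectors.

**Lemma 3.2.** *Assume (3.3) and $\Theta u\le\kappa^{-c}$ for a sufficiently large absolute constant $c$. Let $K\le\min\{N(A,b),\kappa^2\}$. Then $x_K$ and $s_K$ are computed without breakdown, and the following hold.*

(a) *For $k\le K$, we have $\|s_k\|\le3\kappa^2$ and $x_k=O_\kappa(1)$. For $k<K$, we have $\|s_k\|\ge1/(2\kappa)$ and $1/(4\kappa^2)\le\|d_{k+1}\|\le4\kappa^2$.*

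(b) *Each state up to $(s_K,d_K)$ differs from the exact image of the preceding state by $O_\kappa(u)$ for $\mathcal D$, and by $O_\kappa(\Theta u)$ for $\mathcal S$.*

(c) *For $k\le K$, we have $s_k=A^{\mathrm T}(b-Ax_k)+O_\kappa(\Theta u)$. For $1\le k\le K$,*
$$s_{k-1}^{\mathrm T}s_k=O_\kappa(\Theta u),\qquad E_k\le E_0-\|s_0\|^2+O_\kappa(\Theta u).$$

*Proof.* We use induction on the half-steps, with the hypothesis
$$|J_1-\tfrac12|\le\tfrac14,\quad |J_2|\le\tfrac14,\quad E_k\le E_0+1,\quad \|s_k-A^{\mathrm T}(b-Ax_k)\|\le\tfrac1{2\kappa}. \tag{3.4}$$
This holds initially.

First, (3.4) implies the bounds on $s_k$ and $d_{k+1}$ in (a). Indeed, $\|s_k\|^2\le E_k\le4\kappa^4+1$, and $\|s_k\|\ge1/(2\kappa)$ as long as (2.2) fails. The number $a=\|s_k\|\,\|Ad_{k+1}\|$ satisfies $a^2\le a+1/4$, so that $a\le2$. Also, $s_k^{\mathrm T}d_{k+1}\ge3/4$.

Next, we bound the error of a half-step whose input satisfies these bounds. Since $\beta_{k-1}=(1+O_\kappa(u))\|s_k\|^2/\|s_{k-1}\|^2$, line 6 gives
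$$d_{k+1}=d_k+s_k/\|s_k\|^2+O_\kappa(u).$$
The relative error of $q_k$ in norm is $O_\kappa(u)$. Hence, with $y_k=d_{k+1}/(d_{k+1}^{\mathrm T}Md_{k+1})=O_\kappa(1)$,
$$\alpha_kp_k=y_k+O_\kappa(u),\qquad \alpha_kq_k=Ay_k+O_\kappa(u). \tag{3.5}$$
The error in updating $r_k$ is at most $3u(|r_k|+|\alpha_kq_k|)$ componentwise. It follows that $|r_k|\le2(|b|+\sum_{j<k}|\alpha_jq_j|)$, and so $|A|^{\mathrm T}|r_k|=O_\kappa(\Theta)$. The same holds for $r_{k+1}$. Therefore,
$$s_j=A^{\mathrm T}r_j+O_\kappa(\Theta u)\quad(j=k,k+1),$$
$$A^{\mathrm T}r_{k+1}=A^{\mathrm T}r_k-My_k+O_\kappa(\Theta u),\qquad x_{k+1}=x_k+y_k+O_\kappa(u).$$
This gives (b). Summing over at most $\kappa^2$ steps gives the bound on $x_k$ and the first assertion of (c).

By Theorem 3.1, each half-step changes $J_1$ and $J_2$, and increases $E$, by at most $O_\kappa(\Theta u)$. The exponents in these estimates depend only on the bounds in (a). Summing them proves (3.4) for the new state when $c$ is large.

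Finally, the first $\mathcal S$ decreases $E$ by $1/(d_1^{\mathrm T}Md_1)\ge\|s_0\|^2$, up to $O_\kappa(\Theta u)$. Also, $s_{k-1}^{\mathrm T}s_k=J_2/(d_k^{\mathrm T}Md_k)+O_\kappa(\Theta u)$, where $J_2=O_\kappa(\Theta u)$ is evaluated at $(s_{k-1},d_k)$. ∎

## 4. The lower bound

Let $\mathbf 1=(1,\dots,1)^{\mathrm T}\in\mathbf R^n$ and $\rho=2^{-\lceil t/2\rceil}$, so that $u/2\le\rho^2\le u$. We first prove the following converse of Greenbaum's bound.

**Theorem 4.1.** *Let $t\ge C\ln\kappa$ for a sufficiently large absolute constant $C$. Let $A_0$ be a floating point matrix with $n$ columns and at most $\kappa-3$ rows. Assume that the eigenvalues $\lambda_i$ of $A_0^{\mathrm T}A_0$ lie in $[\kappa^{-2},1/4]$ and are pairwise at least $\kappa^{-3}$ apart. Assume also that the unit eigenvectors $w_i$ satisfy $|w_i^{\mathrm T}\mathbf 1|\ge\xi\ge1/\kappa$.*

*Let $A$ be obtained by placing three rows $\rho\mathbf 1^{\mathrm T}$ on top of $A_0$. Then there is a vector $b$ such that $(A,b)$ is admissible, $\|A^{\mathrm T}b\|\le2\sqrt n$, and*
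$$\|A^{\mathrm T}(b-Ax_k)\|\ \ge\ \frac\xi6\,\min_{\substack{\deg\varphi\le k\\ \varphi(0)=1}}\ \max_i\max_{z\in[\lambda_i-u,\lambda_i+u]}|\varphi(z)|\ -\ \sqrt u$$
*for $1\le k\le\min\{N(A,b),\kappa^2\}$.*

Note that $M_0:=A_0^{\mathrm T}A_0$ satisfies $\|M-M_0\|\le3nu$.

### 4.1. A single large rounding error

Let $P$ be the power of two with $\kappa^{c_1}\le P<2\kappa^{c_1}$. The absolute constant $c_1$ will be chosen large, and none of the exponents in $O_\kappa$ depends on it. The constant $C$ is chosen after $c_1$, so that all terms $O_\kappa(Pu)$ below are smaller than $\sqrt u$.

Put $B=P/\rho$, let $b_0$ be the vector $A_0M_0^{-1}\mathbf 1$ rounded to floating point, and let
$$A=\begin{bmatrix}\rho\mathbf 1^{\mathrm T}\\ \rho\mathbf 1^{\mathrm T}\\ \rho\mathbf 1^{\mathrm T}\\ A_0\end{bmatrix},\qquad
b=\begin{bmatrix}B\\ uB(1+2u)\\ -B\\ b_0\end{bmatrix}. \tag{4.1}$$
All entries are floating point numbers. We have $A_0^{\mathrm T}b_0=\mathbf 1+O_\kappa(u)$ and $A^{\mathrm T}b=\mathbf 1+O_\kappa(Pu)$. For large $c_1$, also $\Theta\le4P$. Thus, (3.3) holds, the pair is admissible for $c_0=c_1+3$, and Lemma 3.2 applies with $K=\min\{N(A,b),\lfloor\kappa^2\rfloor\}$.

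**Lemma 4.2.** *Let $\vartheta=1/(1+2uP)$. There is an $\eta_0=O_\kappa(u)$, independent of $P$ and satisfying $\eta_0\ge u$, such that $\|d_1-\vartheta\mathbf 1/n\|\le\eta_0$ and the following holds. In the sequence*
$$(\mathbf 1,d_1),\ (s_1,d_1),\ (s_1,d_2),\ \dots,\ (s_K,d_K),$$
*each state is within $\eta_0$ of the exact image of its predecessor under $\mathcal S,\mathcal D,\mathcal S,\dots$, respectively, formed with $M_0$.*

*Proof.* We follow the first three entries of $r_k$. Note that $\rho P\le uB\le2\rho P$.

By (3.5), their updates have size $O_\kappa(\rho)$, which is less than $uB/2$ for large $c_1$. The floating point neighbors of $B$ are $B-uB$ and $B+2uB$. Hence, the first and third entries remain exactly $B$ and $-B$.

The second entry satisfies
$$r_k(2)=uB(1+2u)-\rho\,\mathbf 1^{\mathrm T}x_k+\rho\,O_\kappa(Pu). \tag{4.2}$$
Let $g=A^{\mathrm T}b$. For $k\ge1$, Lemma 3.2(c) gives
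$$2g^{\mathrm T}x_k\ge g^{\mathrm T}M^{-1}g-(g-Mx_k)^{\mathrm T}M^{-1}(g-Mx_k)\ge n-O_\kappa(Pu).$$
Thus, $1/2\le\mathbf 1^{\mathrm T}x_k=O_\kappa(1)$. Since $2u^2B\le4\rho Pu$, (4.2) shows that
$$0<r_k(2)<uB\qquad(1\le k\le K).$$

In each entry of $A^{\mathrm T}r_k$, the first three products are exact, and their computed sum is
$$\mathrm{fl}\big(\mathrm{fl}(P+\rho\,r_k(2))-P\big).$$
The floating point number following $P$ is $P+2uP$. For $k=0$, we have $\rho r_0(2)=uP(1+2u)$, and the sum equals $2uP$. For $k\ge1$, we have $0<\rho r_k(2)<uP$, and the sum equals zero.

Let $\bar r_k=O_\kappa(1)$ consist of the remaining entries of $r_k$. The remaining operations in $A^{\mathrm T}r_k$ involve only numbers of size $O_\kappa(1)$. Hence,
$$s_0=(1+2uP)\mathbf 1+O_\kappa(u),\qquad s_k=A_0^{\mathrm T}\bar r_k+O_\kappa(u)\quad(k\ge1).$$
The first relation gives the assertion about $d_1$. Further, $A_0^{\mathrm T}\bar r_0=\mathbf 1+O_\kappa(u)$, and (3.5) gives
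$$\bar r_{k+1}=\bar r_k-A_0d_{k+1}/(d_{k+1}^{\mathrm T}M_0d_{k+1})+O_\kappa(u).$$
This proves the assertion for $\mathcal S$. For $\mathcal D$, it is contained in Lemma 3.2(b). ∎

### 4.2. Persistence of the error

*Proof of Theorem 4.1.* We use the quantities of section 3.1 for $M_0$. Start from
$$(s,d)=(\mathbf 1,\vartheta\mathbf 1/n),\qquad(\varphi,\psi)=(1,\vartheta/n),\qquad\chi=-1.$$
By Lemma 4.2, the computed states are obtained by alternating perturbations of $(s,d)$ of size at most $\eta_0$ with exact half-steps. Update $(\varphi,\psi)$ by (3.1) in the exact half-steps. The coefficients do not depend on $z$. Hence, the value $\varphi_k(z)$ belonging to $(s_k,d_k)$ is a polynomial of degree at most $k$ with $\varphi_k(0)=1$.

First, we compute the initial values. With $H=\mathbf 1^{\mathrm T}M_0R\mathbf 1/n$, we have $zX=n(H-1)$, $Y=\vartheta H-1/2$, and $W=\vartheta^2H/n$. Thus,
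$$F_0=\frac{\vartheta(1-\vartheta)}n\ge\frac{uP}\kappa,\qquad G_0=nF_0H-\frac14.$$
Fix $i$, let $\xi_i=w_i^{\mathrm T}\mathbf 1$, and take
$$z=\lambda_i-\delta,\qquad \eta_0\le\delta\le\delta_1:=F_0\kappa^{-4}.$$
Then $z>0$, $\|R\|=1/\delta$, and all other eigenvalues are at distance at least $\kappa^{-3}/2$ from $z$. Hence, $nH\ge\xi_i^2\lambda_i/\delta-2n\kappa^3$. Since $F_0\xi_i^2\lambda_i/\delta\ge1$ and $2n\kappa^3F_0\le1/4$, we obtain
$$G_0\ge\frac{F_0\xi_i^2\lambda_i}{2\delta}. \tag{4.3}$$

Next, we show by induction that
$$|F-F_0|\le F_0/2,\qquad |G-G_0|\le G_0/2 \tag{4.4}$$
throughout. Whenever (4.4) holds, (3.2) and (4.3) give
$$\varphi^2\le8\|s\|^2/\xi^2,\qquad \psi^2\le8\|d\|^2/(\xi^2\lambda_i), \tag{4.5}$$
so that $\varphi,\psi=O_\kappa(1)$. Exact half-steps preserve $F$ and $G$. Thus, it suffices to estimate the effect of one perturbation, assuming (4.5) up to that point. Write $s(j)=w_j^{\mathrm T}s$ and $d(j)=w_j^{\mathrm T}d$.

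In the expansion of $G$, the terms containing $(\lambda_i-z)^{-2}$ combine to
$$\frac{\lambda_i(z-\lambda_i)s(i)^2d(i)^2}{\delta^2}=-\frac{\lambda_is(i)^2d(i)^2}{\delta}.$$
Hence, $G$ is a polynomial of degree four in the $s(j)$ and $d(j)$, with coefficients $O_\kappa(1/\delta)$. One perturbation changes it by $O_\kappa(\eta_0/\delta)$.

In $F$, the terms containing $(\lambda_i-z)^{-1}$ combine to
$$\frac{\lambda_i\Omega^2}\delta-\psi^2s(i)^2,\qquad \Omega:=\varphi\,d(i)-\psi\,s(i).$$
All other terms have coefficients $O_\kappa(1)$. Initially, $\Omega=0$. The half-step $\mathcal D$ preserves $\Omega$, the half-step $\mathcal S$ changes it by $-c\delta\psi\,d(i)=O_\kappa(\delta)$, and a perturbation changes it by $O_\kappa(\eta_0)$. Since $\eta_0\le\delta$ and $K\le\kappa^2$, we have $\Omega=O_\kappa(\delta)$. Hence, one perturbation changes $F$ by $O_\kappa(\eta_0)$.

The accumulated changes of $F$ and $G$ are therefore $O_\kappa(u)$ and $O_\kappa(u/\delta)$, with exponents independent of $P$. On the other hand, $F_0\ge uP/\kappa$ and $G_0\ge uP/(2\kappa^5\delta)$. This proves (4.4) for large $c_1$.

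By (4.5), we now have
$$|\varphi_k|\le3\|s_k\|/\xi\quad\text{on }[\lambda_i-\delta_1,\ \lambda_i-\eta_0].$$
Every point of $[\lambda_i-u,\lambda_i+u]$ is within $2\eta_0$ of this interval. By the extremal property of Chebyshev polynomials, the bound there is larger by a factor of at most
$$\exp\Big(k\sqrt{8\eta_0/(\delta_1-\eta_0)}\Big),$$
which is at most 2 for large $c_1$. Lemma 3.2(c) completes the proof. ∎

### 4.3. Geometrically distributed singular values

Assume (2.4). Let
$$\Lambda=2\ln(\kappa/8),\qquad h=\frac\Lambda{n-1},\qquad \nu=\Big(1-\frac\varepsilon2\Big)\frac\mu2,$$
and let $A_0$ be diagonal with entries $\mathrm{fl}(2e^{ih/2}/\kappa)$, $i=0,\dots,n-1$. This matrix satisfies the assumptions of Theorem 4.1 with $\xi=1$.

By (2.3) and (2.4), $(\mu\ln\kappa)^2\le2n\ln\kappa/\tau\le n$. Hence, $1/n$, $\nu h$, $1/(\nu\Lambda)$, and $\Lambda/\tau$ are all $o(1)$.

**Lemma 4.3.** *Every polynomial $\varphi$ of degree at most $k$ with $\varphi(0)=1$ satisfies*
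$$\max_i\max_{z\in[\lambda_i-u,\lambda_i+u]}\ln|\varphi(z)|\ge-O(k\Lambda e^{-\nu\Lambda}).$$

*Proof.* For $\theta>0$, let $a_i(\theta)$ be the mean of $\ln|1-z/\theta|$ over $[\lambda_i-u,\lambda_i+u]$, and put
$$\Phi(\theta)=\sum_{i=0}^{n-1}e^{-\nu ih}a_i(\theta),\qquad S=\sum_{i=0}^{n-1}e^{-\nu ih}.$$
Note that $|1-z/\theta|\ge|1-z/|\theta||$ for $z>0$ and complex $\theta\neq0$. Summing over the zeros of $\varphi$, we see that it suffices to prove
$$\Phi(\theta)\ge-O(\Lambda e^{-\nu\Lambda})\,S\qquad(\theta>0). \tag{4.6}$$

Write $\theta=4\kappa^{-2}e^y$. We may assume $y\ge-h/2$, because decreasing $\theta$ further increases every $a_i$. Let $\ell_0=\max\{\ell,-\Lambda\}$ and $f(w)=e^{-\nu w}\ell_0(w)$. Since $h\ge1/\kappa$, we have $\ell_0(w)=\ell(w)$ for $|w|\ge h/2$.

If $|ih-y|\ge h/2$, then $a_i=\ell_0(ih-y)+O_\kappa(u)$. There is at most one other index $i$, and for it
$$a_i\ge\ln(u/\theta)-1\ge\ell_0(ih-y)-\tau-O(\Lambda),\qquad e^{-\nu ih}=(1+o(1))e^{-\nu y}.$$
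Hence,
$$\Phi(\theta)\ge e^{-\nu y}\Big[\sum_{i=0}^{n-1}f(ih-y)-(1+o(1))\tau\Big]-O_\kappa(u). \tag{4.7}$$

Since $\nu<1/2$, the total variation of $f$ on $\mathbf R$ is $O(\Lambda+1/\nu)=o(\tau)$. Comparing the sum with the integral, and using (2.5) and (2.3), we obtain
$$\sum_{i\in\mathbf Z}f(ih-y)\ge\frac{\pi\cot\pi\nu}{\nu h}-o(\tau)\ge\frac{1-o(1)}{1-\varepsilon/2}\,\tau.$$
Thus, the bracket in (4.7) would be nonnegative if the sum ran over all integers.

The terms with $i<0$ are negative, so omitting them increases the sum. For $i\ge n$, we have $e^{-\nu y}f(ih-y)\le(i+1)h\,e^{-\nu ih}$, and
$$\sum_{i\ge n}(i+1)h\,e^{-\nu ih}=O(\Lambda+1/\nu)\,e^{-\nu\Lambda}S.$$
Since $1/\nu\le\Lambda$ and the term $O_\kappa(u)$ is smaller than $e^{-\nu\Lambda}$, (4.6) follows. ∎

*Proof of the lower bound in Theorem 2.1.* Let $(A,b)$ be given by (4.1), and let $N=N(A,b)$. We may assume $N\le\kappa^2$. By Theorem 4.1 and (2.2), some polynomial $\varphi$ of degree at most $N$ with $\varphi(0)=1$ satisfies
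$$|\varphi|\le6(2\sqrt n/\kappa+\sqrt u)\le\kappa^{-1/2}$$
on all the intervals. Lemma 4.3 gives $N\ge c\,e^{\nu\Lambda}$ with an absolute constant $c>0$. This is at least $\kappa^{(1-\varepsilon)\mu}$ for large $C$. ∎

## 5. The upper bound

The constant $c_0$ is now fixed, so that $O_\kappa(\Theta u)=O_\kappa(u)$. Assume (2.4), and let $(A,b)$ be any admissible pair, scaled as in (3.3). We suppose that
$$N(A,b)>K:=\lfloor\kappa^{(1+\varepsilon)\mu}\rfloor \tag{5.1}$$
and derive a contradiction. Lemma 3.2 applies up to the index $K+1$.

### 5.1. The Ritz values

For $k\ge1$, put
$$v_k=s_{k-1}/\|s_{k-1}\|,\qquad D_k=d_k^{\mathrm T}Md_k,\qquad \zeta_k=-D_k\|s_{k-1}\|\,\|s_k\|,$$
and let $D_0=0$. Let $T_k$ be the symmetric tridiagonal matrix of order $k$ with diagonal entries $\|s_{j-1}\|^2(D_{j-1}+D_j)$ and off-diagonal entries $\zeta_j$. Let $V_k=[v_1,\dots,v_k]$. Eliminating the vectors $d_j$ in Lemma 3.2(b), and using Lemma 3.2(c), we have for $k\le K$
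$$MV_k=V_kT_k+\zeta_kv_{k+1}e_k^{\mathrm T}+O_\kappa(u),\qquad v_k^{\mathrm T}v_{k+1}=O_\kappa(u). \tag{5.2}$$
Let $\theta_1<\dots<\theta_K$ be the eigenvalues of $T_K$.

**Lemma 5.1.** *All $\theta_j$ lie in $[\kappa^{-2}/2,\,2]$. All but at most $n$ of them are within $O_\kappa(u)$ of an eigenvalue of $M$.*

*Proof.* Write $V_k^{\mathrm T}V_k=I+U_k+U_k^{\mathrm T}$, with $U_k$ strictly upper triangular. The matrix $T_kU_k-U_kT_k$ is upper triangular, and its diagonal is $O_\kappa(u)$ by (5.2). The symmetry of $V_k^{\mathrm T}MV_k$ therefore gives
$$T_kU_k-U_kT_k=\zeta_kV_k^{\mathrm T}v_{k+1}e_k^{\mathrm T}+O_\kappa(u).$$
For a unit eigenvector $y$ of $T_k$, put $\delta(y)=|\zeta_ky(k)|>0$. Multiplying by $y^{\mathrm T}$ and $y$, we obtain Paige's relation
$$\delta(y)\,|v_{k+1}^{\mathrm T}V_ky|\le\eta_1. \tag{5.3}$$
Here $\eta_1=O_\kappa(u)$ is chosen to bound the error terms in (5.2) as well.

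Let $\eta=8K^3\eta_1$. Call an eigenpair $(\theta,y)$ of $T_k$ *settled* if $\delta(y)\le\eta$. Call it *free* if no settled eigenvalue of any $T_j$, $j<k$, lies within $\eta$ of $\theta$.

Let $(\theta,y)$ be free, let $j<k$, and let $\hat y$ consist of the first $j$ entries of $y$. For each eigenpair $(\theta',y')$ of $T_j$, the first $j$ rows of $T_ky=\theta y$ give $|\theta-\theta'|\,|\hat y^{\mathrm T}y'|\le\delta(y')$. Together with (5.3), this yields
$$|\hat y^{\mathrm T}y'|\,|v_{j+1}^{\mathrm T}V_jy'|\le\frac{\eta_1}{\max\{\delta(y'),|\theta-\theta'|\}}\le\frac{\eta_1}\eta.$$
The $(j+1)$st entry of $U_k^{\mathrm T}y$ is $v_{j+1}^{\mathrm T}V_j\hat y$. Expanding $\hat y$ in the vectors $y'$, we get
$$\|U_k^{\mathrm T}y\|\le K^{3/2}\eta_1/\eta\le1/(8K).$$
Thus, the Gram matrix of the vectors $V_ky$ for the free eigenpairs of $T_k$ differs from the identity by at most $1/(4K)$ in each entry. These vectors are linearly independent in $\mathbf R^n$, so $T_k$ has at most $n$ free eigenpairs.

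For a free pair, (5.2) and (5.3) give $|(V_ky)^{\mathrm T}(M-\theta I)V_ky|\le3\eta_1$. Hence, $\theta$ is within $4\eta_1$ of $[\kappa^{-2},1]$. If the pair is also settled, then $\|(M-\theta I)V_ky\|\le\eta+\eta_1$, so that $\theta$ is within $2\eta$ of an eigenvalue of $M$.

By induction on $k$, every eigenvalue of $T_k$ which is settled, or is not free, lies within $2k\eta$ of an eigenvalue of $M$. Taking $k=K$ proves the lemma. ∎

**Lemma 5.2.** *For every $j$, $\ \sum_{l\ne j}\ln|1-\theta_j/\theta_l|\ge-O(\ln\kappa)$.*

*Proof.* The pivots of $T_K$ in Gaussian elimination are $\|s_{k-1}\|^2D_k$. Hence,
$$|\zeta_1\cdots\zeta_K|/\det T_K=\|s_K\|/\|s_0\|.$$
The unit eigenvector $y$ for $\theta_j$ satisfies the standard identity [13, Chapter 7]
$$|y(1)y(K)|\prod_{l\ne j}|\theta_j-\theta_l|=|\zeta_1\cdots\zeta_{K-1}|.$$
Therefore,
$$\prod_{l\ne j}|1-\theta_j/\theta_l|\ge\frac{\theta_j\|s_K\|}{|\zeta_K|\,\|s_0\|}.$$
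By (5.1) and Lemmas 3.2(a) and 5.1, the right-hand side is at least $\kappa^{-O(1)}$. ∎

### 5.2. The number of Ritz values

Lemma 5.1 forces the Ritz values into tight clusters, whereas Lemma 5.2 limits how many a cluster can hold. We now show that these properties are incompatible with (5.1).

*Proof of the upper bound in Theorem 2.1.* Assign each $\theta_j$ which is within $2K\eta$ of the spectrum of $M$ to the nearest eigenvalue, taking the smaller one in case of a tie. This gives at most $n$ *blocks* of consecutive indices, and at most $n$ unassigned indices. For $j\ne l$ in the same block,
$$\ln|1-\theta_j/\theta_l|\le-\tau+O(\ln\kappa). \tag{5.4}$$

For $0<a\le K$, define
$$Z(a)=\ln\theta_{\lceil a\rceil}+\frac aK,\qquad \Psi(a)=\int_0^K\ell\big(Z(a)-Z(a')\big)\,da'.$$
The function $Z$ is increasing, and its total increase is at most $\Lambda:=1+\ln(4\kappa^2)$. In this section, put
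$$L=\ln(K/n),\qquad \nu=L/\Lambda.$$
By (2.4),
$$L=(1+\varepsilon+o(1))\mu\ln\kappa,\qquad (1+\varepsilon/2)\mu/2\le\nu\le3/4. \tag{5.5}$$
We estimate
$$\mathcal I=\int_n^K\Psi(a)\,\frac{da}{a^2}$$
from both sides.

*Lower estimate.* Let $j=\lceil a\rceil$. For $l\ne j$, the monotonicity of $\ell$ shows that the interval $l-1<a'\le l$ contributes at least $\ln|1-\theta_j/\theta_l|$ to $\Psi(a)$. Moreover,
$$\ell(Z(a)-Z(a'))\ge\ln\frac{|a-a'|}{2K},$$
so every unit interval contributes at least $-O(\ln\kappa)$. We use the latter bound for $l=j$ and for $l$ in the block of $j$. Then Lemma 5.2 and (5.4) give
$$\Psi(a)\ge(1-o(1))\,\tau\,m_j-2\tau,$$
where $m_j$ is the size of the block of $j$, and $m_j=0$ if $j$ is unassigned.

If a block occupies the part $[a_1,a_2]$ of $[n,K]$, then
$$\int_{a_1}^{a_2}m_{\lceil a\rceil}\frac{da}{a^2}\ge\frac{(a_2-a_1)^2}{a_1a_2}\ge\ln^2\frac{a_2}{a_1}.$$
The unassigned indices occupy a part of $[n,K]$ of measure at most 1 with respect to $da/a$. Hence, the numbers $\ln(a_2/a_1)$ add up to at least $L-1$. Since there are at most $n$ blocks, the Cauchy–Schwarz inequality gives
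$$\mathcal I\ge(1-o(1))\frac{\tau(L-1)^2}n-\frac{2\tau}n=(1-o(1))\frac{\tau L^2}n. \tag{5.6}$$

*Upper estimate.* Substitute $a=e^\sigma$ and $a'=e^{\sigma-w}$. Then
$$\mathcal I=\int_{-L}^\infty e^{-w}\int_{\ln n}^{\ln n+L_w}\ell\big(Z(e^\sigma)-Z(e^{\sigma-w})\big)\,d\sigma\,dw,\qquad L_w=L+\min\{w,0\}.$$
The argument of $\ell$ has the sign of $w$. Since $Z$ is increasing, the integral of its absolute value with respect to $\sigma$ is at most $\Lambda|w|$. By Jensen's inequality and the monotonicity of $\ell$, the inner integral is at most $L_w\,\ell(\Lambda w/L_w)$. Putting $w=\nu y$, we obtain
$$\frac{\mathcal I}{\nu L}\le\int_0^\infty e^{-\nu y}\ell(y)\,dy+\int_{-\Lambda}^0e^{-\nu y}\Big(1+\frac y\Lambda\Big)\,\ell\Big(\frac y{1+y/\Lambda}\Big)\,dy.$$
The last integrand is bounded in absolute value by the integrable function $e^{3|y|/4}|\ell(y)|$. As $\Lambda\to\infty$, its integral therefore tends to $\int_{-\infty}^0e^{-\nu y}\ell(y)\,dy$, uniformly for $0<\nu\le3/4$. By (2.5),
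$$\mathcal I\le L\,(\pi\cot\pi\nu+o(1)). \tag{5.7}$$

Equation (2.3) states that $\tau\mu\ln\kappa/n=\pi\cot(\pi\mu/2)$. Thus, (5.5)–(5.7) imply
$$\Big(1+\frac\varepsilon2\Big)\cot\frac{\pi\mu}2-\cot\Big(\Big(1+\frac\varepsilon2\Big)\frac{\pi\mu}2\Big)\le o(1).$$
The left-hand side is continuous and positive for $0<\mu\le1$, and tends to infinity as $\mu\to0$. Hence, it has a positive lower bound depending only on $\varepsilon$. For large $C$ this is a contradiction, and so $N(A,b)\le K$. ∎

## 6. Conclusions

We determined the exponent of the worst-case number of CGLS iterations in correctly rounded arithmetic, for admissible problems in the range (2.4). Suppose that $t/\ln\kappa\to\infty$ and $\mu\ln\kappa/\ln n\to\infty$. Then Theorem 2.1 shows that the behavior is governed by the ratio $n/(t\ln\kappa)$.

- If $n/(t\ln\kappa)\to\infty$, then $N(n,\kappa,t)=\kappa^{1+o(1)}$. The exponent in the condition number bound is attained, although $n=\kappa^{o(1)}$.
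- If $n/(t\ln\kappa)\to0$, then
$$\ln N(n,\kappa,t)\sim\sqrt{\frac{2n\ln\kappa}{\ln(1/u)}}.$$
In this range, the word length must be multiplied by four to reduce the number of iterations to about its square root.

Taking $\kappa=e^{\sqrt n}$ and $t=\lceil C\sqrt n\rceil$ in Theorem 2.1 gives problems of size $(n+3)\times n$ on which CGLS needs $e^{\Omega(\sqrt n)}$ iterations.

By contrast, modified Gram–Schmidt GMRES reaches a backward stable solution within $n$ steps [12]. Applied to the explicitly formed normal equation, it therefore satisfies (2.2) within $n$ steps for every admissible problem when $t\ge C\ln\kappa$. Thus, the advantage of explicit orthogonalization observed in [6] can be superpolynomial in $n$. Singular values which accumulate geometrically towards the smallest one are extremal at the level of the exponent.

The results have the following limitations. The constant $C$ is large, so the theorem does not give numerical predictions for double precision. The upper bound holds for any order of summation, but the lower bound uses the order of the first three terms in each entry of $A^{\mathrm T}r$. The problems (4.1) are inconsistent, with $\|b\|/\|A^{\mathrm T}b\|=u^{-1/2}\kappa^{O(1)}$. We have not proved the lower bound for consistent problems, for typical right-hand sides, or for CG applied directly to a symmetric positive definite matrix.
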